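# On the Limits of Merit Function Minimization for *H*-Differentiable Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tawhid and Gowda (Computational Optimization and Applications, 17, 279–299, 2000) proved that a stationary point of the Fischer-Burmeister merit function solves the complementarity problem when the underlying function has a compact $H$-differential with the row-$\mathbf P_0$-property at that point.

In this paper, we give three constructions showing what happens when this property is replaced by the uniform $\mathbf P$-property in dimension $n\ge2$. First, every merit function of the form $\psi(x,f(x))$, with $\psi$ of class $C^1$ near some point $(\bar x,0)$, $\bar x>0$, has a stationary non-solution for some piecewise affine uniform $\mathbf P$-function. This point attracts an open set of starting points of the gradient method with small, vanishing, nonsummable steps. Second, there is a Lipschitzian uniform $\mathbf P$-function on $R^2$ whose Fischer-Burmeister merit function has only one local minimizer and satisfies the Polyak-Łojasiewicz inequality. Yet the gradient method, run with Bouligand Jacobians and any sufficiently small steps, stays away from the solution from *every* other starting point. Third, for Lipschitzian uniform $\mathbf P$-functions, the Clarke stationary non-solutions of this merit function can cover any compact set that misses the $n$ coordinate lines through a positive point.

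**Keywords:** $H$-differentiability, nonlinear complementarity problem, merit function, row-$\mathbf P_0$-property, uniform $\mathbf P$-function, gradient method

## 1. Introduction

In [18], Tawhid and Gowda studied the nonlinear complementarity problem NCP($f$),

$$x\ge0,\qquad f(x)\ge0,\qquad \langle f(x),x\rangle=0,$$

for an $H$-differentiable function $f:R^n\to R^n$. From an $H$-differential $T(x)$ of $f$, they built an $H$-differential $T_\Psi(x)$ of the Fischer-Burmeister merit function $\Psi$ and proved two kinds of results.

If $T(x)$ consists of $\mathbf P_0$-matrices, then $0\in T_\Psi(x)$ implies that $x$ is a solution. The condition that they derive for minimizers, however, is $0\in\overline{co}\,T_\Psi(x)$. To deduce from it that $x$ is a solution, they assume that $T(x)$ is compact and has the row-$\mathbf P_0$-property: every matrix assembled row by row from members of $T(x)$ is a $\mathbf P_0$-matrix. Earlier, Fischer [8] had treated locally Lipschitzian functions under a condition on the whole generalized Jacobian. Related results for other merit functions appear in [16, 17]. For $C^1$ functions, it is enough that $f$ be a $\mathbf P_0$-function [7].

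In this paper, we ask whether the stronger hypothesis is really needed. One might hope to remove it by choosing a better merit function, or to show that the extra stationary points are too few or too unstable to matter. We show that these hopes fail, even for Lipschitzian uniform $\mathbf P$-functions.

- For $n\ge2$, no merit function $\psi(x,f(x))$ with $\psi$ of class $C^1$ removes the hypothesis, even for piecewise affine $f$ (Theorem 2).
- For one function $f$ on $R^2$, the gradient method for the Fischer-Burmeister merit function, with Bouligand Jacobians and small steps, fails from every starting point other than the solution (Theorem 3 and Corollary 1). This is our main result. A local version covers the other merit functions considered in [18].
- For $n\ge2$ and $C^1$ merit functions, the Clarke stationary non-solutions can fill open sets (Theorem 4).

It is well known that a piecewise affine homeomorphism can have a singular matrix in its generalized Jacobian (see [14]). Failures of gradient methods on nonsmooth functions are also known. In [1, 19], a line search makes the steps too short. The examples in [4, 13] exhibit particular subgradient sequences with pathological behavior. In [5], an open set of starting points is attracted to a saddle point of a $C^1$ function. On the positive side, limit points of the subgradient method are Clarke stationary for tame functions under standard assumptions [6], and the Polyak-Łojasiewicz inequality gives linear convergence for functions with Lipschitzian gradient [12]. We know of no earlier example, inside or outside complementarity theory, in which this inequality holds and failure occurs for all starting points and all small step sequences. Theorem 4 adapts the idea of Lipschitzian functions with maximal subdifferentials [2] to $\mathbf P$-functions.

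## 2. Preliminaries

Norms are Euclidean norms and the associated operator norms, and $e_i$ is the $i$th unit vector. For a locally Lipschitzian $f$, the Bouligand subdifferential $\partial_Bf(x)$ is the set of limits of Jacobians $\nabla f(x^k)$ with $x^k\to x$, and $\partial f(x)=co\,\partial_Bf(x)$.

**Definition 1** ([9]). A nonempty set $T(x)$ of matrices is an *$H$-differential* of $f$ at $x$ if every sequence converging to $x$ has a subsequence $\{x^k\}$ along which
$$f(x^k)-f(x)-A(x^k-x)=o(\|x^k-x\|)$$
for some $A\in T(x)$.

If $f$ is piecewise smooth near $x$, then $\partial_Bf(x)$ is an $H$-differential ([18], Example 3).

**Definition 2.** A *$\mathbf P$-matrix* ($\mathbf P_0$-matrix) is a matrix whose principal minors are positive (nonnegative). We call $f$ a *$\mathbf P$-function* if $\max_i(x-y)_i[f(x)-f(y)]_i>0$ whenever $x\ne y$. It is a *uniform $\mathbf P$-function* with modulus $\mu>0$ if this maximum is at least $\mu\|x-y\|^2$.

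We use the following result of [15], stated as Theorem 1(d) in [18].

**Theorem 1.** *If $f:R^n\to R^n$ has, at every point, an $H$-differential consisting of $\mathbf P$-matrices, then $f$ is a $\mathbf P$-function.*

**Lemma 1.** *Let $\mathcal K$ be a compact set of $\mathbf P$-matrices. If $f$ has an $H$-differential contained in $\mathcal K$ at every point, then $f$ is a uniform $\mathbf P$-function with a modulus depending only on $\mathcal K$.*

**Proof:** Choose $\varepsilon\in(0,1/(2\sqrt n))$ so that $A(I+E)-\varepsilon I$ is a $\mathbf P$-matrix whenever $A\in\mathcal K$ and $\|E\|\le2\sqrt n\,\varepsilon$. Let $d=x-y\neq0$, and obtain $d'$ from $d$ by replacing each entry of modulus less than $\varepsilon\|d\|$ by zero. Then $E=(d-d')d'^T/\|d'\|^2$ satisfies $\|E\|\le2\sqrt n\,\varepsilon$ and $(I+E)d'=d$.

By Theorem 1, $z\mapsto f(y+(I+E)z)-\varepsilon z$ is a $\mathbf P$-function. Comparing $z=d'$ with $z=0$, we find an index $i$ with $d_i'=d_i\neq0$ and
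$$d_i[f(x)-f(y)]_i>\varepsilon d_i^2\ge\varepsilon^3\|d\|^2.\qquad\square$$

**Definition 3.** A *merit function* is a function $\psi:R^n\times R^n\to[0,\infty)$ that vanishes exactly when $x\ge0$, $y\ge0$ and $\langle x,y\rangle=0$. Given $f$, we put $\Psi(x)=\psi(x,f(x))$. Where $\psi$ is $C^1$, we write

$$g(x,A)=\nabla_x\psi(x,f(x))+A^T\nabla_y\psi(x,f(x)),\qquad T_\Psi(x)=\{g(x,A):A\in T(x)\}.$$

Following [18], we call $x$ *stationary* if $0\in\overline{co}\,T_\Psi(x)$ and *quasi-stationary* if $0\in T_\Psi(x)$. The *gradient method* is the iteration

$$x^{k+1}=x^k-\alpha_k\,g(x^k,A^k),\qquad A^k\in\partial_Bf(x^k),\quad\alpha_k>0.\tag{1}$$

For $A\in\partial_Bf(x)$, the vector $g(x,A)$ is a limit of gradients of $\Psi$, and so belongs to $\partial\Psi(x)$. Our results on (1) hold for every choice of the matrices $A^k$.

The Fischer-Burmeister merit function is $\Psi=\frac12\|\Phi\|^2$, where
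$$\Phi_i(x)=\phi(x_i,f_i(x)),\qquad \phi(a,b)=a+b-\sqrt{a^2+b^2}.$$
The corresponding $\psi$ is $C^1$ [7], and

$$g(x,A)=(VA+W)^T\Phi(x)\tag{2}$$

for diagonal matrices $V,W$ whose entries satisfy $(1-v_i)^2+(1-w_i)^2=1$ ([18], Example 5).

We shall use the standard logarithmic cutoff. Given $\varepsilon,\rho_0>0$, there are $\rho_1\in(0,\rho_0)$ and a smooth function $\chi:[0,\infty)\to[0,1]$ with

$$\chi=1\text{ on }[0,\rho_1],\qquad\chi=0\text{ on }[\rho_0,\infty),\qquad|\rho\chi'(\rho)|\le\varepsilon\ \text{ for all }\rho.\tag{3}$$

## 3. A piecewise linear example

Let $Q=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$, so that $Q=Q^T=Q^{-1}$. The diagonal entries of $QJQ$ are $\frac12[\operatorname{tr}J\pm(J_{12}+J_{21})]$. Hence $QJQ$ is a $\mathbf P$-matrix exactly when $J$ belongs to the open cone

$$\mathcal J=\{J\in R^{2\times2}:\det J>0,\ \operatorname{tr}J>|J_{12}+J_{21}|\}.$$

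This cone contains every matrix with positive definite symmetric part.

**Example 1.** For $(s,t)\in R^2$ and $0\le\lambda\le4$, put

$$\tau(s,t)=\min\{(\tfrac23|t|-s)_+,\ \tfrac43|t|\},$$

$$G_\lambda=(u_\lambda,v_\lambda)=\big(s+\tfrac53|t|+\lambda\tau,\ \ t+\lambda\,\mathrm{sgn}(t)\,\tau\big).$$

The map $G_\lambda$ is continuous and piecewise linear. In the half-plane $t\ge0$, it is linear on the sectors

$$S_1=\{s\ge\tfrac23t\},\qquad S_2=\{|s|\le\tfrac23t\},\qquad S_3=\{s\le-\tfrac23t\},$$

with respective Jacobians

$$\begin{pmatrix}1&\frac53\\0&1\end{pmatrix},\qquad
\begin{pmatrix}1-\lambda&\frac53+\frac23\lambda\\-\lambda&1+\frac23\lambda\end{pmatrix},\qquad
\begin{pmatrix}1&\frac53+\frac43\lambda\\0&1+\frac43\lambda\end{pmatrix}.\tag{4}$$

On the mirror images of these sectors, the off-diagonal entries change sign. Each of these matrices has $\det J\ge1$ and $\operatorname{tr}J-|J_{12}+J_{21}|=\frac13$. As $\lambda$ ranges over $[0,4]$, they therefore form a compact subset $\mathcal J_0$ of $\mathcal J$.

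The origin is not a local minimizer of $u_4$, because $u_4(s,0)=s$. But outside $S_3$ and its mirror image,

$$u_4(s,t)=\max\{s+\tfrac53|t|,\ -3s+\tfrac{13}3|t|\},\tag{5}$$

and the right side of (5) is at least $|s|+|t|$ on all of $R^2$.

The next lemma shows that a gradient step of any length misses $S_3$ and its mirror image, and hence misses all descent directions at the origin. We allow additional variables. For $\xi=(s,t,\xi_3,\dots,\xi_n)$, put

$$w(\xi)=u_4(s,t)+\sum_{j\ge3}|\xi_j|,\qquad\Omega=\{\xi:s+\tfrac23|t|>0\},\qquad\Lambda=6+\sqrt n.$$

**Lemma 2.** *Let $\xi\in\Omega$, $\gamma\in\partial_Bw(\xi)$, $\|r\|\le\frac1{12}$ and $h>0$. Then $\xi^+=\xi-h(\gamma+r)$ belongs to $\Omega$, and*

$$\|\xi^+\|\le\max\{\|\xi\|-\tfrac5{12}h,\ 2\Lambda^2h\}.\tag{6}$$

**Proof:** By symmetry in $t$, there are two cases.

*Case* (1): $(s,t)\in S_1$ and $(\gamma_1,\gamma_2)=(1,\frac53)$. Here $s-\frac23t\ge0$ and $\gamma_1-\frac23\gamma_2=-\frac19$. Since $|r_1-\frac23r_2|\le\frac{\sqrt{13}}{36}<\frac19$, we get

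$$s^+-\tfrac23t^+>s-\tfrac23t\ge0.\tag{7}$$

*Case* (2): $(s,t)\in S_2$ and $(\gamma_1,\gamma_2)=(-3,\frac{13}3)$. Here $s+\frac23t\ge0$ and $\gamma_1+\frac23\gamma_2=-\frac19$. In the same way, $s^++\frac23t^+>0$.

In both cases, $\xi^+\in\Omega$. Next, homogeneity and (5) give $\langle\gamma,\xi\rangle=w(\xi)\ge\|\xi\|$. Also $\|\gamma+r\|\le\Lambda$. Thus

$$\|\xi^+\|^2\le\|\xi\|^2-\tfrac{11}6h\|\xi\|+\Lambda^2h^2.$$

If $\|\xi\|\ge\Lambda^2h$, the right side is at most $(\|\xi\|-\frac5{12}h)^2$. Otherwise, $\|\xi^+\|\le\Lambda^2h+\Lambda h$. This proves (6). $\square$

## 4. Stationary points of an arbitrary merit function

In this section, we show that Example 1 can be placed inside any smooth merit function. We need a point at which two components of $f$ both affect the merit function.

**Lemma 3.** *Let $n\ge2$, and suppose that a merit function $\psi$ is $C^1$ near $(\bar x,0)$, where $\bar x>0$. Then there are points $\bar y\neq0$ arbitrarily close to $0$ for which $q=\nabla_y\psi(\bar x,\bar y)$ satisfies $q_1q_2\neq0$.*

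**Proof:** Consider $\beta(y_1,y_2)=\psi(\bar x,(y_1,y_2,0,\dots,0))$ on a small open square centered at the origin. It is positive except at the origin, where it and its gradient vanish. Suppose that $\partial_1\beta\cdot\partial_2\beta\equiv0$ on the square.

There is a point where $\partial_1\beta=c\neq0$. Near any point where $\partial_1\beta\ne0$, the function $\beta$ depends only on $y_1$, and hence so does $\partial_1\beta$. On the vertical segment of the square through our point, the set where $\partial_1\beta=c$ is therefore both open and closed. So it is the whole segment. Similarly, $\partial_2\beta\ne0$ on a whole horizontal segment. The two segments meet, which is a contradiction. $\square$

**Theorem 2.** *Let $n\ge2$, and suppose that a merit function $\psi$ is $C^1$ near $(\bar x,0)$, where $\bar x>0$. Then there is a piecewise affine uniform $\mathbf P$-function $f$ on $R^n$, whose $H$-differentials $T(x)=\partial_Bf(x)$ are finite sets of $\mathbf P$-matrices, such that:*

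(a) *$\bar x$ does not solve NCP($f$), but $0\in co\,T_\Psi(\bar x)$.*

(b) *There are a nonempty open set $O$, whose closure contains no solution, and a number $\bar\alpha>0$ such that every sequence (1) with $x^0\in O$ and $\alpha_k\le\bar\alpha$ remains in $O$. If also $\alpha_k\to0$ and $\sum\alpha_k=\infty$, then $x^k\to\bar x$.*

**Proof:** Take $\bar y$ and $q$ from Lemma 3, with $\psi$ of class $C^1$ near $(\bar x,\bar y)$. Let $p=\nabla_x\psi(\bar x,\bar y)$ and $\Sigma=diag(\mathrm{sgn}\,q_1,\mathrm{sgn}\,q_2)$. With $d=x-\bar x$, introduce orthonormal coordinates $\xi$ by
$$(s,t)^T=Q\Sigma(d_1,d_2)^T,\qquad \xi_j=d_j\quad(j\ge3).$$
For a constant $N>0$, define

$$f_1=\bar y_1+\frac N{q_1}\Big(\frac{u_4+v_4}2+\sum_{j\ge3}|\xi_j|\Big),\qquad f_2=\bar y_2+\frac N{q_2}\cdot\frac{u_4-v_4}2,$$

and $f_j=\bar y_j+\xi_j$ for $j\ge3$.

The Jacobian of each piece is block triangular. One diagonal block is an identity matrix. The other is $D\Sigma(QJQ)\Sigma$, where $J\in\mathcal J_0$ and $D$ is a positive diagonal matrix. So these Jacobians are $\mathbf P$-matrices, and $f$ is a uniform $\mathbf P$-function by Lemma 1. Since $\bar x>0$ and $f(\bar x)=\bar y\ne0$, the point $\bar x$ is not a solution.

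We have
$$\langle q,f(x)-\bar y\rangle=Nw(\xi)+\sum_{j\ge3}q_j\xi_j.$$
Hence, in the coordinates $\xi$, each $A\in\partial_Bf(x)$ gives

$$g(x,A)=N(\gamma+r),$$

where $\gamma\in\partial_Bw(\xi)$ is the gradient of $w$ on the same piece. At $x=\bar x$, the vector $r$ equals a vector $\bar r$ that does not depend on $A$, and
$$\|\bar r\|=\frac1N\Big\|p+\sum_{j\ge3}q_je_j\Big\|.$$
Moreover, $r\to\bar r$ as $x\to\bar x$, uniformly over the finitely many matrices $A$.

Fix $N$ so that $\|\bar r\|\le\frac1{24}$. Then fix $\rho>0$ so that the ball $\|\xi\|\le\rho$ contains no solution and $\|r\|\le\frac1{12}$ on it.

At $\bar x$, the possible vectors $\gamma$ include all those with $(\gamma_1,\gamma_2)\in\{(1,\pm\frac53),(-3,\pm\frac{13}3)\}$ and $\gamma_j=\pm1$ for $j\ge3$. By the bound following (5), the support function of this set is at least $\|\xi\|$. Its convex hull therefore contains the unit ball, and in particular $-\bar r$. This proves (a).

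For (b), take $O=\Omega\cap\{\|\xi\|<\rho\}$ and $\bar\alpha=\rho/(4\Lambda^2N)$. Lemma 2, with $h_k=N\alpha_k$, shows that the iterates remain in $O$.

Now suppose that $h_k\to0$ and $\sum h_k=\infty$, and let $\varepsilon>0$. Once $2\Lambda^2h_k\le\varepsilon$ for all later $k$, (6) shows that $\|\xi^k\|$ decreases by at least $\frac5{12}h_k$ at each step until it is at most $\varepsilon$. It then stays at most $\varepsilon$. Hence $x^k\to\bar x$. $\square$

**Remark.** For the Fischer-Burmeister function, Theorem 2 shows that the row properties in Theorems 7, 8 and 10 and Corollary 3(b) of [18] cannot be replaced by the assumption that the $H$-differential consists of $\mathbf P$-matrices. This remains so when the $H$-differential is finite and the assumption holds at every point.

## 5. Failure of the gradient method from every starting point

We now arrange that all iterates drain into one valley, and we place copies of Example 1 along this valley at every scale.

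**Example 2.** Identify $R^2$ with the complex plane. Write a nonzero point as $\zeta=e^{s+it}$ with $t\in[-\pi,\pi]$, and put $z=(s,t)$. Let $\chi$ satisfy (3), with $\varepsilon,\rho_0\in(0,\frac1{10})$ to be fixed below. For each integer $j$, let $z_j=(6j,0)$. Define

$$G(z)=(u,v)=(s+\tfrac53|t|,\ t)+4\sum_j\chi(\|z-z_j\|)\,\tau(z-z_j)\,(1,\mathrm{sgn}\,t),\tag{8}$$

$$F(\zeta)=e^{u+iv},\qquad F(0)=0.$$

The definitions for $t=\pi$ and $t=-\pi$ agree. The function $F$ is piecewise smooth away from the origin, and $F(e^6\zeta)=e^6F(\zeta)$. The difference $u-s$ is nonnegative and bounded, so $F$ is also continuous at the origin.

Let $R(\theta)$ denote rotation through the angle $\theta$. On each piece,

$$\nabla F=e^{u-s}R(v)\,\nabla G\,R(t)^T.\tag{9}$$

We claim that, for small $\varepsilon$ and $\rho_0$, these matrices lie in a compact subset of $\mathcal J$.

*Case* (1): $\|z-z_j\|\ge\rho_0$ for all $j$. Then $v=t$ and $\nabla G=\begin{pmatrix}1&\pm5/3\\0&1\end{pmatrix}$. The symmetric part of $\nabla F$ is therefore at least $\frac16I$, and $\nabla F$ is bounded.

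*Case* (2): $\|z-z_j\|<\rho_0$ for some $j$. Since $0\le\tau\le\frac43|t|$, it follows from (3) that $\nabla G$ is within $8\varepsilon$ of a member of $\mathcal J_0$, namely one with $\lambda=4\chi$. Also $|t|<\rho_0$ and $|v|<7\rho_0$. As $\mathcal J_0$ is compact and $\mathcal J$ is an open cone, the claim follows from (9).

Fix such $\varepsilon$ and $\rho_0$. Then $F$ is Lipschitzian, say with constant $L$. Away from the origin, we use $\partial_BF$ as an $H$-differential.

At the origin, we use the identity $F(\zeta)=e^{u-s}R(v-t)\zeta$, in which $|v-t|\le\frac{16}3\rho_0<\frac\pi4$. The closure of the set of matrices $e^{u-s}R(v-t)$ is an $H$-differential at the origin. It is compact and consists of matrices with positive definite symmetric part.

Thus $F$ has $H$-differentials in one compact subset of $\mathcal J$ at all points.

**Proposition 1.** *There is $\bar\beta>0$ with the following property. Suppose that $\zeta^0\ne0$ and*

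$$\zeta^{k+1}=\zeta^k-\beta_k\big(B_k^TF(\zeta^k)+b^k\big),$$

*where $B_k\in\partial_BF(\zeta^k)$, $\|b^k\|\le\frac1{24}\|F(\zeta^k)\|$ and $0<\beta_k\le\bar\beta$. Then $\|\zeta^k\|\ge e^{-11}\|\zeta^0\|$ for all $k$.*

**Proof:** We first write one step in the coordinates $z$. Let $\gamma$ be the gradient of $u$ on the piece that gives $B$. By (4), $\|\gamma\|\le\sqrt{50}+8\varepsilon\le8$.

Regarding $\gamma$ as a complex number, we get from (9) that $B^TF(\zeta)=e^{2(u-s)}\zeta\gamma$. Since $u\ge s$, we can also write $b=e^{2(u-s)}\zeta r_0$ with $|r_0|\le\frac1{24}$. Thus

$$\zeta^+=\zeta\,\big(1-h(\gamma+r_0)\big),\qquad h=\beta e^{2(u-s)}.$$

Choose $\bar\beta$ so small that always $h\le\frac1{2000}$ and $2\Lambda^2h<\rho_1$, where $\Lambda=6+\sqrt2$. Then $\zeta^+\ne0$. Since $|\log(1-c)+c|\le|c|^2$ for $|c|\le\frac12$, we obtain

$$z^+=z-h(\gamma+r),\qquad\|r\|\le\tfrac1{24}+81h\le\tfrac1{12},\tag{10}$$

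with the second coordinate taken modulo $2\pi$. In particular, $|s^+-s|<1$.

Now put

$$S=\{z:s>\tfrac23|t|,\ |t|\le\pi\},\qquad\Delta=S\cup\big(\Omega\cap\{\|z\|<\rho_1\}\big).$$

We show that $z\in\Delta$ implies $z^+\in\Delta$.

*Case* (1): $s\ge4$. Then $s^+>3>\frac23\pi$, so $z^+\in S$.

*Case* (2): $z\in\Omega$ and $\|z\|<\rho_1$. Near $z$ we have $G=G_4$. By Lemma 2, $z^+\in\Omega$ and $\|z^+\|<\rho_1$.

*Case* (3): $z\in S$ and $s<4$. All terms of the sum in (8) vanish near $z$. By symmetry, we may assume that $0\le t\le\pi$ and $\gamma=(1,\frac53)$. Then (10) gives $-2h\le t^+<t$, and the calculation in (7) gives $s^+>\frac23t^+$.

If $z^+\notin S$, then $t^+<0$ and $-\frac23|t^+|<s^+\le\frac23|t^+|$. In this event, $z^+\in\Omega$ and $\|z^+\|\le4h<\rho_1$. So $z^+\in\Delta$ in either event.

Finally, multiplication by a power of $e^6$ preserves the hypotheses, so we may assume that $4\le s^0<10$. Then $z^0\in S$, and all $z^k$ belong to $\Delta$. Hence $s^k>-1>s^0-11$. $\square$

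**Theorem 3.** *There is an absolute constant $\delta>0$ with the following property. For $a>0$, let $x^*=(a,a)$ and $f(x)=QF(Q(x-x^*))$.*

(a) *The function $f$ is a Lipschitzian uniform $\mathbf P$-function on $R^2$ and is piecewise smooth away from $x^*$. It has $H$-differentials $T(x)$ in one compact set of $\mathbf P$-matrices, with $T(x)=\partial_Bf(x)$ for $x\ne x^*$. The point $x^*$ is the only solution of NCP($f$).*

(b) *Let $\psi(x,y)=\omega(x_1,y_1)+\omega(x_2,y_2)$ be a merit function. Suppose that, for some $c>0$, the function $\omega$ is $C^1$ near $(a,0)$ and satisfies there*

$$\|\nabla\omega(\sigma,\eta)-(0,c\eta)\|\le\delta c|\eta|.\tag{11}$$

*Then there are $\rho,\bar\alpha>0$ such that consecutive iterates $x^k,\dots,x^l$ of (1), taken with steps at most $\bar\alpha$ and lying within distance $\rho$ of $x^*$, satisfy*

$$\|x^l-x^*\|\ge e^{-11}\|x^k-x^*\|.$$

*In particular, if the steps are eventually at most $\bar\alpha$, the method cannot converge to $x^*$ unless it lands exactly on $x^*$.*

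**Proof:** Part (a) follows from Example 2 and Lemma 1. The point $x^*$ is a solution because $x^*>0$ and $f(x^*)=0$, and a $\mathbf P$-function admits at most one solution.

For (b), take $\delta=1/(24(1+L))$. By (11), there is $\rho>0$ such that, for $\|x-x^*\|\le\rho$ and $A\in\partial_Bf(x)$,

$$g(x,A)=c\,(A^Tf(x)+b),\qquad\|b\|\le(1+L)\delta\|f(x)\|=\tfrac1{24}\|f(x)\|.$$

Since $Q$ is orthogonal, Proposition 1 applies to $\zeta=Q(x-x^*)$, with $\beta_k=c\alpha_k$. We may therefore take $\bar\alpha=\bar\beta/c$. $\square$

**Remark.** Condition (11) covers all the merit functions considered in [18].

- The Fischer-Burmeister function, the functions of [10] and the min-function have the form $\eta\,m(\sigma,\eta)$ near $(a,0)$, with $m$ smooth and positive. Thus $\omega=\frac12\eta^2m^2$ satisfies (11) for every $a>0$, with $c=m(a,0)^2$.
- For the implicit Lagrangian [11], $\omega$ is a positive multiple of $\eta^2$ near $(a,0)$.
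- For the penalized Fischer-Burmeister function [3] with parameter $\lambda\in(0,1)$, the one-sided derivatives in $\eta$ at $(a,0)$ are $\lambda$ and $\lambda+(1-\lambda)a$. So (11) holds with $c=\lambda^2$ when $a$ is small.

For the Fischer-Burmeister function, we obtain a global statement.

**Corollary 1.** *Let $f$ be as in Theorem 3, and let $\Psi$ be its Fischer-Burmeister merit function. There are positive constants $c_1,c_2,\bar\alpha$ such that:*

(a) *$\|g\|^2\ge c_1\Psi(x)$ for all $x$ and all $g\in T_\Psi(x)$. The solution $x^*$ is the only quasi-stationary point and the only local minimizer of $\Psi$.*

(b) *For every $x^0\ne x^*$, every sequence (1) with steps in $(0,\bar\alpha]$ satisfies*

$$\|x^k-x^*\|\ge c_2\min\{1,\|x^0-x^*\|\}\quad\text{for all }k.$$

**Proof:** (a) In (2), the diagonal entries of $V$ and $W$ are nonnegative and $v_i+w_i>0$. Thus the matrices $VA+W$ lie in a compact set of $\mathbf P$-matrices, and their inverses are bounded. This gives the inequality and the assertion about quasi-stationary points.

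The function $\phi$ increases strictly when both of its arguments do. Since $f$ is a $\mathbf P$-function, $\Phi$ is therefore injective, and it is open by invariance of domain. So a local minimizer of $\|\Phi\|$ is a zero of $\Phi$.

(b) Since $\Phi$ is Lipschitzian and $\Phi(x^*)=0$, formula (2) gives $\|g(x,A)\|\le C\|x-x^*\|$ on all of $R^2$, for some $C$. Decrease the number $\bar\alpha$ of Theorem 3 so that $C\bar\alpha\le\frac12$. Then one step can at most halve the distance to $x^*$.

Every maximal run of iterates in the ball $\|x-x^*\|\le\rho$ consequently begins either at $x^0$ or at distance at least $\rho/2$ from $x^*$. Theorem 3(b), applied to each run, gives the result. $\square$

**Remarks.** (i) For $n\ge3$, append the components $f_j(x)=x_j-a$. The first two coordinates of (1) then evolve independently of the others. So the method fails from every starting point outside an affine subspace of codimension two.

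(ii) The example uses the generality of $H$-differentiability at just one point, the solution, and this cannot be avoided. Suppose that a Lipschitzian uniform $\mathbf P$-function with modulus $\mu$ is semismooth at a solution $x^*>0$. This implies that $A(x-x^*)=f(x)+o(\|x-x^*\|)$ for $A\in\partial_Bf(x)$. For the Fischer-Burmeister function and $x$ near $x^*$, we then have

$$\langle g(x,A),x-x^*\rangle=\|f(x)\|^2+o(\|x-x^*\|^2)\ge\tfrac12\mu^2\|x-x^*\|^2.$$

Since also $\|g(x,A)\|=O(\|x-x^*\|)$, the method with a small constant step converges from all points near $x^*$.

(iii) Semismoothness gives no uniform radius of convergence. Keep only the terms $j\ge j_0$ in (8). Then $F$ is positively homogeneous near the origin, and so is semismooth everywhere. The proof of Proposition 1 still applies when $\|\zeta^0\|\ge e^{6j_0+4}$. Taking $j_0$ sufficiently negative, we obtain a semismooth uniform $\mathbf P$-function for which Corollary 1(b) holds for all starting points outside an arbitrarily small prescribed ball about $x^*$.

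## 6. Open sets of stationary points

In this section, we show that the set of stationary non-solutions need not be thin.

**Theorem 4.** *Let $n\ge2$, let $\psi$ be a merit function, and let $f^0(x)=x-x^*$ for some $x^*\in R^n$. Let $K$ be a compact set such that, for each $x\in K$, the function $\psi$ is $C^1$ near $(x,f^0(x))$ and $\nabla_y\psi(x,f^0(x))$ has at least two nonzero entries. Then, for every $\varepsilon>0$, there is a Lipschitzian uniform $\mathbf P$-function $f$ with $\sup\|f-f^0\|\le\varepsilon$ such that*

$$\Psi(x)>0\quad\text{and}\quad0\in\partial\Psi(x)\qquad\text{for all }x\in K.$$

**Proof:** By compactness, after decreasing $\varepsilon$, there are $\eta,C>0$ with the following property. If $x\in K$ and $\|y-f^0(x)\|\le\varepsilon$, then $\psi$ is $C^1$ near $(x,y)$, its gradient $(p,q)$ there satisfies $\|p+q\|\le C$, and two entries of $q$ have modulus at least $\eta$. In particular, $\psi(x,y)>0$.

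Let $M=nC/\eta$, and consider the finite set of $\mathbf P$-matrices

$$\mathcal A=\{I\pm Me_ie_j^T:i\ne j\}.$$

Given such a pair $(p,q)$, choose for each $j$ an index $i(j)\ne j$ with $|q_{i(j)}|\ge\eta$. The matrix

$$A=I-\sum_j\frac{p_j+q_j}{q_{i(j)}}\,e_{i(j)}e_j^T$$

belongs to $co\,\mathcal A$ and satisfies $p+A^Tq=0$. It is therefore enough to construct $f$ so that $\mathcal A\subseteq\partial_Bf(x)$ for every $x$.

Let $\mathcal K_\theta$ be the closed $\theta$-neighborhood of the union of the segments $[I,A]$, $A\in\mathcal A$. Each $\mathcal K_\theta$ is star-shaped about $I$. Fix $\bar\theta>0$ so that $\mathcal K_{\bar\theta}$ consists of $\mathbf P$-matrices.

Suppose that $h$ is smooth, with all its Jacobians in $\mathcal K_\theta$. Let $z\in R^n$, $A\in\mathcal A$ and $\theta'>\theta$. Consider

$$\tilde h(x)=h(x)+\chi(\|x-z\|)\,[h(z)+x-z-h(x)]+\tilde\chi(\|x-z\|)\,(A-I)(x-z).$$

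Here $\chi$ and $\tilde\chi$ are cutoffs as in (3), and $\tilde\chi$ is supported inside the region where $\chi=1$.

Apart from terms containing derivatives of the cutoffs, $\nabla\tilde h$ equals $(1-\chi)\nabla h+\chi I$ or $I+\tilde\chi(A-I)$. Both belong to $\mathcal K_\theta$. By (3), the omitted terms can be made arbitrarily small. So we can arrange that:

- all Jacobians of $\tilde h$ lie in $\mathcal K_{\theta'}$;
- $\tilde h=h$ outside an arbitrarily small ball about $z$;
- $\tilde h$ is affine, with Jacobian $A$, on a smaller ball about $z$.

Choose a sequence of pairs $(z^k,A_k)$, $k\ge1$, in which every $A\in\mathcal A$ is paired with a dense set of points. Starting from $f^0$, apply the operation successively to obtain smooth functions $f^k$ with Jacobians in $\mathcal K_{(1-2^{-k})\bar\theta}$. Let $B_k\supset B_k'$ be the two balls at step $k$. Take $B_k$ so small that its radius is at most $2^{-k}$ and

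$$\sup\|f^k-f^{k-1}\|\le2^{-k}\varepsilon,\qquad\mathrm{vol}\,B_k\le2^{-k}\,\mathrm{vol}\,B_j'\quad(j<k).$$

The functions $f^k$ converge uniformly to a function $f$ within $\varepsilon$ of $f^0$. They have a common Lipschitz constant and, by Lemma 1, a common modulus. Hence $f$ is a Lipschitzian uniform $\mathbf P$-function.

On a subset of $B_k'$ of positive measure, we have $f=f^k$. At almost every point of that subset, $\nabla f=A_k$. Thus each $A\in\mathcal A$ is the Jacobian of $f$ at a dense set of points, which gives $\mathcal A\subseteq\partial_Bf(x)$ for all $x$. $\square$

**Remarks.** By Lemma 3, every merit function that is $C^1$ near some $(\bar x,0)$, $\bar x>0$, satisfies the hypothesis for a suitable $x^*$ and a closed ball $K$.

For the Fischer-Burmeister function, the $i$th entry of $\nabla_y\psi$ is $v_i\Phi_i$, and it is nonzero exactly when $\Phi_i\ne0$. So, for $x^*>0$, we may take any compact set $K$ that misses the $n$ coordinate lines through $x^*$.

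Points with exactly one nonzero residual $\Phi_i$ are a real exception. For a Lipschitzian uniform $\mathbf P$-function, every $A\in\partial f(x)$ has positive diagonal entries. At such a point, the $i$th entry $(v_iA_{ii}+w_i)\Phi_i$ of $g(x,A)$ therefore has the sign of $\Phi_i$ for every $A\in\partial f(x)$, and $0\notin\partial\Psi(x)$.

## Concluding remarks

In this paper, we examined the gap between an $H$-differential that consists of $\mathbf P$-matrices and one that has the row-$\mathbf P_0$-property. For $n\ge2$, no continuously differentiable merit function $\psi(x,f(x))$ closes this gap. For the Fischer-Burmeister function, the resulting stationary points can cover large sets, and the gradient method can fail from every starting point other than the solution.

Our statements about the gradient method concern small steps and matrices in $\partial_Bf$. They do not cover long steps, Newton-type directions, or specially chosen elements of $\partial f$. We do not know whether Corollary 1(b) can hold for a uniform $\mathbf P$-function that is Fréchet differentiable everywhere but not $C^1$, which is the setting of Corollary 2 in [18].
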